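# LEARNABILITY OF UNIT CLAUSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1985 Gudmund Frandsen carried Valiant's model of learning over to infinite universes and showed that finite sets of unit clauses of predicate logic are learnable. His learner either generalises one clause or adds a new one. The analysis maintains an invariant on pairs of clauses and counts the two kinds of step separately.

This note gives a simpler proof. Every unexplained example is merged into all the clauses that can take it, and is then added in any case. One pigeonhole argument replaces the invariant and both counts, and it yields the same bound. The proof uses no result from the literature. It also closes a gap in the original analysis of the stopping rule.

## 1. Introduction

Valiant [11] defined learning as approximate identification in probabilistic polynomial time. Frandsen [6] adapted the definition to formal languages, with random examples and a subset oracle as tools. His main theorem states that finite sets of unit clauses are learnable by a general scheme, which he calls Algorithm 1. The proof draws on the resolution theorem, on an estimate of Valiant, and on the theory of least general generalisations due to Plotkin [8] and Reynolds [9].

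The class was later studied under the name of unions of tree patterns. Arimura, Ishizaka and Shinohara [4], and also Amoth, Cull and Tadepalli [1], learn it from equivalence and membership queries. Angluin's conversion [2] then gives learners that use random examples.

As far as we know, the earlier learners all add a clause only when no present clause can be generalised. The same design is used for Horn formulae by Angluin, Frazier and Pitt [3], and by the variant in [7], which refines all eligible stored examples at once. With this design one must bound both the number of clauses and the number of changes to each.

We drop the condition on adding a clause. Every unexplained example then starts a clause of its own, which can be labelled in hindsight by a clause of the unknown concept. The oldest clause with a given label is properly generalised by every later example with that label. Hence no label is used often, and this is the entire count. Table 1 compares the two proofs.

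**TABLE 1**

| | Frandsen [6] | This note |
|---|---|---|
| Kinds of update | two | one |
| Invariant on pairs of clauses | needed | none |
| Counting arguments | two | one |
| Facts about atomic formulae | cited | proved directly |
| Bound on the number of trials | cited | proved directly |
| Updates, for $d$ clauses and examples of size $\le l$ | $dl$ | $dl$ |

Our contribution is the update rule and its count. The facts about atomic formulae in Section 3 are classical. The probabilistic tool in Section 2 is Chernoff's exponential moment [5]. For stopping rules in learning generally, see Schuurmans and Greiner [10].

One constant differs from [6]: to reach accuracy and confidence $1-1/h$, we call Algorithm 1 with parameter $4h$ instead of $h$. The theorem's conclusion of learnability is unchanged. Section 4 shows that some such adjustment is necessary for the original learner too.

## 2. Learning abstract concepts

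We use the model of [6]. A <u>context</u> $(R,D)$ is a recursive set $R$ of words, called objects, with a probability distribution $D$. Let $l_h$ be the least $l$ such that the objects of size at most $l$ have total probability at least $1-1/h$. The context is <u>bounded</u> by a polynomial $p$ if $l_h\le p(h)$ for all $h>1$. A <u>concept</u> has a description $i$ and an extension $\mathrm{ext}(i)\subseteq R$ recognisable in polynomial time. The learner has two tools:

1) example($h$) returns an independent sample from $D$, conditioned on having size at most $l_h$.

2) oracle($i'$) tells whether $\mathrm{ext}(i')\subseteq\mathrm{ext}(i)$, where $i$ is the unknown concept.

We call $i'$ an <u>$h$-approximation</u> if the symmetric difference of $\mathrm{ext}(i')$ and $\mathrm{ext}(i)$ has probability at most $1/h$. Given $R$ and $p$, a class is <u>learnable</u> if one algorithm outputs an $h$-approximation with probability at least $1-1/h$, for every $i$ in the class, every context bounded by $p$ and every $h>1$. Its running time must be polynomial in $h$ and the size of $i$, and it is not told that size. By rounding up we may take $h$ to be an integer.

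Let $L(k,s)$ be the least $n$ such that $n$ independent trials, each with success probability $1/k$, give fewer than $s$ successes with probability below $1/k$. (Allowing larger success probabilities, as [6] does, gives the same number.) Frandsen's scheme is the following.

<u>Algorithm 1</u> (parameter $m$):

```
begin
    i_1 := empty concept;  T := 0;  S := 0
    repeat
        r := example(2m);  T := T + 1
        if oracle(r) and r ∉ ext(i_1) then          (: a success :)
            i_1 := improve(i_1, r);  S := S + 1
    until T ≥ L(2m, S+1)
    output i_1
end
```

We take $m=4h$ and write $q=1/(8h)$ and $n_s=L(8h,s+1)$.

A single inequality gives both correctness and termination. Suppose each trial in a sequence is a "hit" with probability at least $\varepsilon$, whatever happened before. Each trial multiplies the expectation of $2^{-(\text{number of hits})}$ by at most $1-\varepsilon/2$. By Markov's inequality,

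$$\Pr[\text{at most } s \text{ hits in the first } n \text{ trials}]\le 2^s(1-\varepsilon/2)^n. \tag{1}$$

<u>Theorem 1</u>: Suppose every call $i_2=\mathrm{improve}(i_1,r)$ satisfies $\mathrm{ext}(i_1)\subseteq\mathrm{ext}(i_2)\subseteq\mathrm{ext}(i)$. Then the probability that Algorithm 1 halts without an $h$-approximation is at most $1/(4h)$.

<u>Proof</u>: Imagine the loop continued forever. Call a trial a hit if it is a success or if $i_1$ is already an $h$-approximation when it starts. If $i_1$ is not one, then $\mathrm{ext}(i)\setminus\mathrm{ext}(i_1)$ has probability above $8q$, of which the size limit removes at most $q$. So (1) applies with $\varepsilon=6q$.

Fix $s$. Let $X$ be binomial with parameters $n_s$ and $q$, and put $b=(1-q)^{n_s}$. By definition $\Pr[X\le s]<q$. Hence

$$b=\Pr[X=0]<q,\qquad 1/b\ge(1+q)^{n_s}=\mathrm E[2^X]\ge(1-q)2^{s+1}\ge2^s .$$

Suppose the algorithm halts with $S=s$ and without an $h$-approximation. The error never grows, so every hit so far was a success. Thus the first $n_s$ trials contain at most $s$ hits. By (1) this has probability at most

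$$2^s(1-3q)^{n_s}\le 2^sb^3\le q\,2^{-s}.$$

The sum over $s\ge0$ is $2q$.

q.e.d.

<u>Theorem 2</u> (cf. Valiant [11]): If at most $S_0$ successes can occur, Algorithm 1 halts within $\lceil16h(S_0+\ln 8h)\rceil$ trials.

<u>Proof</u>: For this number $n$ and any $s\le S_0$ we have $2^s(1-q/2)^n<2^se^{-qn/2}\le q$. So (1) with $\varepsilon=q$ gives $n_s\le n$.

q.e.d.

The exit test is equivalent to $\sum_{k\le S}\binom Tk q^k(1-q)^{T-k}<q$. It can therefore be evaluated exactly in time polynomial in $T$ and $h$.

## 3. Learning within predicate logic

<u>Context</u>: There are countably infinite sets of function symbols, predicate symbols and variables, coded over a finite alphabet. Function and predicate symbols have fixed arities. We view terms and atoms (atomic formulae) as trees. The objects in $R$ are the ground atoms.

<u>Concept</u>: The class $C_1$ consists of the finite sets of unit clauses, that is, of universally quantified atoms. We omit the quantifiers. Write $a\sqsubseteq b$ if $b$ is an instance of $a$, meaning $b=a\theta$ for some substitution $\theta$. This relation is transitive.

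The extension of $i\in C_1$ is the set of ground atoms provable from $i$. Thus

$$\mathrm{ext}(i)=\{r\in R: a\sqsubseteq r\text{ for some }a\in i\}.$$

Indeed, instances are provable. Nothing else in $R$ is, because the interpretation on terms that makes exactly the instances true is a model of $i$. Membership is decided in polynomial time by matching.

We use the generalisation operator of Plotkin [8] and Reynolds [9]. For a function or predicate symbol $f$ of arity $k\ge0$ put

$$f(s_1,\dots,s_k)\sqcap f(t_1,\dots,t_k)=f(s_1\sqcap t_1,\dots,s_k\sqcap t_k).$$

In every other case $s\sqcap t$ is a variable $x_{s,t}$, with distinct variables for distinct pairs.

Call a node of an atom <u>tied</u> unless it is the leftmost occurrence of a variable. Let $w(g)$ be the number of tied nodes of $g$. This is Reynolds' measure [9]. The root is tied, so $w(g)\ge1$.

<u>Lemma</u>: Let $a,g,g',r$ be atoms and let $i\in C_1$.

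i) $g\sqcap r\sqsubseteq g$ and $g\sqcap r\sqsubseteq r$. If $a\sqsubseteq g$ and $a\sqsubseteq r$, then $a\sqsubseteq g\sqcap r$.

ii) If $g\sqsubseteq g'$ then $w(g)\le w(g')$, with equality only if $g'\sqsubseteq g$.

iii) If $\emptyset\ne\mathrm{ext}(g)\subseteq\mathrm{ext}(i)$, then $a\sqsubseteq g$ for some $a\in i$.

<u>Proof</u>: i) The substitutions $x_{s,t}\mapsto s$ and $x_{s,t}\mapsto t$ take $g\sqcap r$ to $g$ and to $r$. If $g=a\sigma$ and $r=a\tau$, induction on $a$ gives $g\sqcap r=a\theta$, where $x\theta=x\sigma\sqcap x\tau$.

ii) Let $g'=g\theta$. A tied node of $g$ stays tied in $g'$, since a symbol is unchanged and a repeated variable $x$ becomes a repeated copy of $x\theta$. In case of equality no other node of $g'$ is tied. Then $\theta$ sends the variables of $g$ to distinct variables, and can be undone.

iii) This is the usual argument with fresh symbols. Substitute a ground term $t_x$ for each variable $x$ of $g$, choosing the root symbols of the $t_x$ distinct and absent from $g$ and $i$. This is possible because there are infinitely many function symbols and $g$ has a ground instance. The result is an instance of some $a\in i$. Now replace every outermost occurrence of a term $t_x$ by $x$. Since $g$ contains none of the chosen root symbols, this restores $g$. Since $a$ contains none either, the atom remains an instance of $a$.

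q.e.d.

<u>Theorem 3</u> (Frandsen [6]): For this set $R$ and every polynomial $p$, the class $C_1$ is learnable via Algorithm 1.

<u>Proof</u>: Let the unknown concept $i$ have $d$ clauses, and put $l=p(8h)$. Every example has size at most $l$. We keep the approximation as a list of atoms and update it as follows.

```
function improve(i_1, r)
    begin
        for every entry g of i_1 do
            if g ⊓ r is an atom and oracle(g ⊓ r) then g := g ⊓ r
        return i_1 with r appended
    end
```

Entries only become more general, and every value of an entry has been accepted by the oracle. So Theorem 1 applies. By Theorem 2 it remains to show that

a) there are at most $dl$ successes, and

b) each trial takes polynomial time.

a) Consider the list after any number $S$ of successes $r_1,\dots,r_S$. Entry $j$ started as $r_j$ and still covers it. By iii) we can label each index $j$ with a clause $a\in i$ of which the present value of entry $j$ is an instance. All earlier values of that entry, including $r_j$, are then instances of $a$ too.

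Let $j$ be the first index with label $a$, and let $k$ be any later one. Let $g$ be the value of entry $j$ when $r_k$ arrives. Both $g$ and $r_k$ are instances of $a$, so by i) $g\sqcap r_k$ is one as well. The oracle therefore accepts it, and it replaces $g$. It covers $r_k$, which $g$ did not, because $r_k$ is a success. By ii), the measure $w$ of entry $j$ drops.

This measure starts at no more than $l$, never rises, and stays at least $1$. So there are at most $l-1$ such $k$. Each of the $d$ labels is thus used at most $l$ times, and $S\le dl$.

b) We renumber the variables of an entry as $x_1,x_2,\dots$ whenever it changes. Each entry generalises an example, so it has size $O(l\log l)$. Computing $g\sqcap r$ takes one traversal with a table of at most $l$ pairs of subterms. Besides the exit test, a trial needs $O(dl+1)$ such computations, matchings and oracle calls. This is polynomial in $h$ and the size of $i$. The algorithm never uses $d$.

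q.e.d.

## 4. Remarks and further work

The proof is complete, and nothing in this section is needed for it.

<u>Size of the output.</u> Our list may have $dl$ entries where Frandsen's has $d$, so the bound on oracle calls made by improve grows by a factor $l$. The output need not be larger, however. At the end, delete every entry that is an instance of an earlier one. This preserves the extension, and we claim that at most $d$ entries remain.

Take $a$, $j$ and $k$ as in part a). Just after $r_k$ is processed, entry $k$ is an instance of entry $j$. Any example later merged into entry $k$ is an instance of $a$, so it is merged into entry $j$ too. By i), entry $k$ remains an instance of entry $j$. Hence only the first entry with each label can survive.

<u>The parameter.</u> Theorem 1 of [6] takes $m=h$. Its proof bounds the probability of a wrong exit for one value of $S$, although $S$ is random. The following example shows that the resulting claim fails for large $h$.

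Put $q=1/(2h)$ and $o_k=P(f^k(c))$. Give probability $q^2$ to each of $o_1,\dots,o_{2h+3}$, probability $q$ to $o_{2h+4}$, and the rest to $o_0$. One linear polynomial bounds all these contexts. Let $i=\{o_1,\dots,o_{2h+4}\}$.

The routine example($2h$) never returns $o_{2h+4}$. The oracle rejects every atom with a variable, so both Frandsen's improve and ours merely collect the successes. While $S\le2$, the error exceeds $2q=1/h$, and a trial succeeds with probability $q+O(q^2)$.

For $s\le2$ now write $n_s=L(2h,s+1)$ and $\lambda_s=qn_s$, and let $h\to\infty$. Then $\lambda_s\to\infty$, and $\lambda_s=O(\log h)$ by (1). By minimality of $n_s$, the binomial tail that defines it lies between $(1-q)q$ and $q$. Hence $\lambda_s^se^{-\lambda_s}/s!\sim q$, and so $\lambda_s\sim\ln(1/q)\sim\lambda_0$.

Consider the event that exactly $s$ successes occur in the first $n_0$ trials, and no more up to trial $n_s$. Its probability is asymptotic to $\lambda_0^se^{-\lambda_s}/s!\sim q$. These three events are disjoint, and each forces a wrong exit. The failure probability is therefore at least $(3-o(1))q$, which exceeds $1/h$.

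One can instead keep $m=h$ and replace $L(2h,S+1)$ in the exit test by Valiant's upper estimate $4h(S+1+\ln2h)$. Then (1), with $\varepsilon=1/(2h)$, bounds the failure probability directly by

$$\sum_{s\ge0}\frac{2^se^{-s-1}}{2h}=\frac1{2h(e-2)}<\frac1h .$$

<u>Other classes.</u> Part a) uses atoms only through the three statements of the Lemma. It would be interesting to know whether unconditional appending also simplifies the analysis of Horn clause learners such as [3], whose approximations may err on both sides.
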